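# A Sharp Threshold for Variance Estimation in Exactly Matched Hybrid Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When blocks are formed after random sampling, the variance of the blocked estimator can be estimated without bias if every block has two units in each arm. We determine how much of this survives in a design that also has small blocks. We take $n$ independent units with outcomes in $[0,1]$, match them exactly on a covariate with any number of categories, and pool the unmatched units. Each block treats one unit in $r$, rounded up, where $r=o(\log n)$.

There is a sharp threshold at $r^2=\frac12\log n\log\log n$. Below it, an explicit variance estimator is ratio consistent, uniformly over populations with nondegenerate variance. Above it, no estimator is uniformly correct to within a constant factor, and every valid confidence interval is too long by an unbounded factor on some populations.

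We also find the asymptotic minimax root mean squared error for $n$ times the variance, including its constant. It is $\pi/(16\log n)$ for the paired version of the design and $r^2/(8\log n)$ as $r\to\infty$. If blocks of size $r$ are instead cut from the sorted sample, the error is $O(r^3/\sqrt n)$.

## 1 Introduction

Neyman's approach to standard errors rests on having two units in each treatment arm. Blocking often removes that guarantee. Exact matching, for example, produces blocks whose sizes are set by chance. Some are big, with at least two units in each arm. The others are small, with a lone treated or control unit. Pashley and Miratrix (2021) call such a design *hybrid*.

Those authors give conservative variance estimators for hybrid designs in several frameworks. One framework remains open in their work: units are drawn by simple random sampling, and blocks are formed afterwards. There they have an unbiased estimator when all blocks are big, and they ask for a small block counterpart. Their supplement suggests filling in the missing variances by extrapolating from big blocks to small ones, given a model relating variance to block size.

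We show that, for exact matching with bounded outcomes, such extrapolation needs no model, and we find how far it can go. A category that produced a small block could have produced a big one, so big blocks carry information about small ones. Let $r=o(\log n)$ be the largest size of a block with one treated unit. In the design we study, this information suffices for a consistent standard error until $r$ reaches $(\frac12\log n\log\log n)^{1/2}$. Past that point it does not determine the order of magnitude of the variance. The lower bounds apply to every function of the observed data, including the covariates.

The closest positive results are those of Bai, Romano and Shaikh (2022) and Cytrynbaum (2021). Like Abadie and Imbens (2008), they compare neighboring blocks. They prove consistency for a fixed population as the matches become close. We ask for accuracy that is uniform over populations, which allows many categories to be rare at the sample size in hand.

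Section 2 describes the design and Section 3 constructs the estimator. Section 4 gives the threshold and the minimax error, and then considers other ways of forming blocks. Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Overall setup and notation

The units $(X_i,Y_i(t),Y_i(c))$, $i=1,\dots,n$, are independent draws from a population $P$. Potential outcomes lie in $[0,1]$, and $X_i$ takes countably many values. Nothing else is assumed about $P$. We observe the covariates, the blocks, the assignments $Z_i\in\{t,c\}$, and $Y_i=Y_i(Z_i)$.

Category $x$ has probability $p_x$, and $\sigma_x^2(z)=\operatorname{var}(Y(z)\mid X=x)\le 1/4$. The $N_x$ sampled units of category $x$ form its *cell*. For an integer $r\ge2$, the *design of order $r$* is as follows.

(a) **Hybrid design, $r\ge3$.** Each cell with at least two units is a block. The other units form one remainder block. A block of size $n_k$ treats $\lceil n_k/r\rceil$ units at random.

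(b) **Matched pairs, $r=2$ and $n$ even.** Each odd cell sends one random unit to the remainder block, and the rest of each cell is a block. Half of every block is treated. This is equivalent to pairing at random within each block and randomizing within pairs.

Put $r_t=r$ and $r_c=2$. A cell with $N_x\le r_z$ has at most one unit in arm $z$.

Block $k$ has $n_{z,k}$ units in arm $z$ and difference in means $\hat\tau_k$. If the remainder is a single unit, we assign it by a fair coin and set $\hat\tau_k=2Y_i$ if it is treated and $-2Y_i$ otherwise. The blocked estimator $\hat\tau=\sum_k(n_k/n)\hat\tau_k$ is then unbiased for $\tau=\mathbb E[Y(t)-Y(c)]$. Our target is
$$W=W(P)=n\operatorname{var}(\hat\tau),$$
where the variance is over sampling, blocking and assignment.

Write $\ell=\log n$ and $\eta=\ell^{-2}$. **Except in Section 4.4, we assume $2\le r=o(\ell)$**, and limits are taken as $n\to\infty$. A quantity is *negligible* if it is $O(\ell^{-a})$ for every $a$. All error terms are uniform in $P$.

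## 3 Variance estimation

Let $S_k^2(z)$ be the sample variance of $Y_i(z)$ over all units of block $k$. The derivation of Pashley and Miratrix's big block estimator gives
$$(n-1)W=\mathbb E\Big[\sum_kn_k(\hat\tau_k-\hat\tau)^2+\sum_{k:n_k\ge2}\sum_z\frac{n_k(n_k-1)}{n_{z,k}}S_k^2(z)\Big].\tag{1}$$
In particular, $W=O(r)$. The difficulty lies in the terms with $n_{z,k}=1$.

### 3.1 Filling in a constant

Fix $\beta\in[0,1/4]$. If $N_x\le r_z$, set $s_x^2(z)=\beta$. Otherwise let $s_x^2(z)$ be the sample variance in arm $z$ of the cell's block.

There is one exception. If $r=2$ and $N_x=3$, set $s_x^2(z)=(Y_i-Y_j)^2$ when two units $i,j$ of the cell receive $z$, and $s_x^2(z)=0$ otherwise. With this convention, $s_x^2(z)$ is unbiased for $\sigma_x^2(z)$, given the covariates, whenever $N_x>r_z$.

Let $(n-1)\widehat W_0$ be the expression inside the expectation in (1), with $s_x^2(z)$ in place of $S_k^2(z)$. For the remainder block we use each arm's sample variance where it exists, and zero otherwise.

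**Lemma 3.1.1.** *The standard deviation of $\widehat W_0$ is $O(r^2/\sqrt n)$, and $W=\mathbb E\widehat W_0+\Theta+O(r^2/n)$, where*
$$\Theta=\sum_z\sum_xp_x\big(\sigma_x^2(z)-\beta\big)\,\mathbb E\big[B_x\mathbb I\{B_x<r_z\}\big],\qquad B_x\sim\operatorname{Bin}(n-1,p_x).$$

### 3.2 Extrapolating from big blocks

We recover $\Theta$ by giving the big cells signed weights. The best weights solve an extremal problem.

Let $\mathcal B_r$ be the set of even entire functions $G$ of exponential type at most 2 that are real and bounded on $\mathbb R$ and satisfy $G(y)=y^2+O(y^{2r})$ at zero. Write $\|G\|=\sup_{\mathbb R}|G|$, and define
$$\kappa_r=\inf_{G_t\in\mathcal B_r,\ G_c\in\mathcal B_2}\ \sup_{y\in\mathbb R}\big(|G_t(y)|+|G_c(y)|\big).$$

Two explicit functions will be useful. With $d=\lceil\sqrt r\rceil$, $\nu=r-1+d$, and $J_\nu$ the Bessel function, let
$$G_c^*(y)=-\frac\pi4\cos\sqrt{4y^2+\frac{\pi^2}4},\qquad G_t^*(y)=y^2\psi(y),\qquad \psi(y)=\frac{\int_{|y|}^\infty J_\nu(s)^2s^{-2d-1}ds}{\int_0^\infty J_\nu(s)^2s^{-2d-1}ds}.$$

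**Lemma 3.2.1.** *We have $G_c^*\in\mathcal B_2$, $G_t^*\in\mathcal B_r$, and $\kappa_2=\pi/2$. As $r\to\infty$, we have $\kappa_r\sim\|G_t^*\|\sim r^2$, and $\psi(br)\to0$ for each fixed $b>1$.*

Since $\kappa_r$ is nondecreasing, it is of order $r^2$ for all $r\ge2$.

Given $G_z\in\mathcal B_{r_z}$, put $L=\ell-\sqrt\ell$ and
$$H_z(\lambda)=\frac{G_z(\sqrt{L\lambda})}L,\qquad h_z(j)=\frac{d^j}{d\lambda^j}\big(e^\lambda H_z(\lambda)\big)\Big|_{\lambda=0}.$$

**Extrapolated Variance Estimator:**
$$\widehat W=\widehat W_0-\frac1n\sum_z\sum_{x:N_x>r_z}N_x(1-\eta)^{N_x-1}h_z(N_x-1)\big(s_x^2(z)-\beta\big).\tag{2}$$

### 3.3 Bias of the variance estimator

**Theorem 3.3.1.** *Suppose $\|G_t\|+\|G_c\|=O(r^2)$. Then $\widehat W$ has negligible standard deviation and, with $\lambda_x=(n-1)p_x$,*
$$W-\mathbb E\widehat W=\sum_z\sum_xp_x\big(\sigma_x^2(z)-\beta\big)e^{-\eta\lambda_x}H_z\big((1-\eta)\lambda_x\big)+O(r^2/\ell^2).$$

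See Supplementary Material A–C for the proofs of this section.

## 4 Limits on variance estimation

We now show that (2) goes as far as any estimator can.

**Related work**

For the finite sample framework, Imai (2008) and Fogarty (2018) give conservative small block estimators. Bai et al. (2026) find the minimax bias within a class of graph-based estimators. For population inference after post-stratification, Qiu et al. (2024) obtain consistency when strata with a lone unit in an arm are negligible in number. Zeng et al. (2024) give lower bounds for estimating $\tau$ itself when a discrete confounder has many levels.

Our methods come from the study of rare categories. The signed, damped weights in (2) descend from Good and Toulmin (1956) and Orlitsky, Suresh and Wu (2016). Obtaining two nearly indistinguishable priors from the dual of an approximation problem follows Wu and Yang (2016) and Polyanskiy and Wu (2019). The closest work in technique is Jana, Polyanskiy and Wu (2020). They use complex analysis and Laguerre polynomials to find a logarithmic rate, up to constants, for estimating the profile of a population.

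### 4.1 Relative error

Studentizing $\hat\tau$ requires $\widehat W/W$ to be near one. Fix $w_0\in(0,1/10]$, and let $\mathcal P$ be the set of populations with $W\ge w_0$.

**Theorem 4.1.1 (The threshold).** *Consider the design of order $r=o(\log n)$, and fix $\delta\in(0,1/2)$.*

*(a) Suppose $r^2\le(\frac12-\delta)\log n\log\log n$. Then estimator (2), with $\beta=0$ and $G_z=G_z^*$, satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\big(\widehat W/W-1\big)^2\to0.$$

*(b) Suppose $r^2\ge(\frac12+\delta)\log n\log\log n$. Then for every sequence of estimators $\widetilde W$ and every $M>1$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}\ \Pr\big(\widetilde W/W\notin[1/M,M]\big)\ge\tfrac12.$$

*(c) Under the condition of (b), let $I$ be any interval that covers $\tau$ with probability at least $1-\alpha$ under every population. There are $P_n\in\mathcal P$ with $W(P_n)=O(1)$, and $M_n\to\infty$, such that under $P_n$*
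$$\Pr\big(\operatorname{length}(I)\ge M_n/\sqrt n\big)\ge1-2\alpha-o(1).$$

The interval in (c) need not be centered at $\hat\tau$ or use a variance estimate. The proof is in Supplementary Material D and E.

*Remark.* The threshold is where two scales meet. Roughly, big blocks reveal the contribution of categories with expected count above $r^2/\log n$, and hide that of the rest. A category with expected count below $\log r$ sends so many units to the remainder that its hidden contribution is relatively unimportant. Estimation fails once there is room between the two scales.

### 4.2 Absolute error and conservative estimators

Call $\widetilde W$ *conservative* if $\mathbb E\widetilde W\ge W$ for every population.

**Theorem 4.2.1 (Exact minimax error).** *Consider the design of order $r=o(\log n)$.*

*(a) With the infimum over all estimators and the supremum over all populations,*
$$\inf_{\widetilde W}\sup_P\big(\mathbb E(\widetilde W-W)^2\big)^{1/2}\sim\frac{\kappa_r}{8\log n}.$$

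*(b) Among conservative estimators whose standard deviation is at most $\log n$ under every population, the smallest possible worst-case bias is asymptotic to $\kappa_r/(4\log n)$.*

See Supplementary Material F for the proof. It follows that $W$ can be estimated with uniformly vanishing mean squared error exactly when $r=o(\sqrt{\log n})$.

Estimator (2) with $\beta=1/8$ attains (a) when $(G_t,G_c)$ is asymptotically extremal for $\kappa_r$. For matched pairs one takes $G_t=G_c=G_c^*$. As $r\to\infty$ one takes $G_z=G_z^*$.

### 4.3 Optimal and greedy pair matching

Consider pairing rules that use only the covariates and independent randomness. Call such a rule *exact-first* if at most one unit of each cell is paired outside the cell.

**Corollary 4.3.1.** *Under any exact-first pairing rule, with independent fair randomization within pairs, every estimator of $W$ has worst-case root mean squared error at least $(1-o(1))\pi/(16\log n)$. Populations supported on any given $2n^2+1$ covariate values suffice for this bound.*

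Greedy matching, which takes the closest pair first, is exact-first. So is minimizing total Euclidean distance, provided no three covariate values are collinear. Indeed, if two identical units were both paired elsewhere, pairing them with each other and joining their partners would shorten the total.

The bound therefore covers both algorithms for covariates in the plane, and for $d$ binary covariates with $2^d>2n^2$.

### 4.4 Sorted blocks

A different placement of the block boundaries removes the obstacle. Let $X$ be real-valued with any distribution; categories may be numbered in any fixed order. Let $n=Kr$ with $K,r\ge2$. Sort the units by $X$, breaking ties at random, and index them in that order. Each run of $r$ consecutive units is a block, with $n_t=1$ treated unit and $n_c=r-1$ controls.

**Boundary Variance Estimator:**
$$\widehat W_{\rm sort}=\frac1{n-1}\Big[r\sum_{k=1}^K(\hat\tau_k-\hat\tau)^2+\sum_z\frac{r^2}{n_z^3}\sum_{k=1}^{K-1}\sum_{j=1}^{r-1}(r-j)\,\mathbb I\{Z_{kr}=Z_{kr+j}=z\}(Y_{kr}-Y_{kr+j})^2\Big].$$

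**Theorem 4.4.1.** *For sorted blocks and every population with outcomes in $[0,1]$,*
$$\big(\mathbb E(\widehat W_{\rm sort}-W)^2\big)^{1/2}\le Cr^3/\sqrt n,$$
*where $C$ is an absolute constant.*

The proof is in Supplementary Material G. No smoothness is needed. Sampling makes the boundaries nearly random, so differences across them stand in for differences within blocks. Fuller (1970) used deliberately randomized stratum boundaries for the same purpose in surveys.

## 5 Discussion

For the exactly matched designs studied here, the big block estimator of Pashley and Miratrix extends to small blocks, with a loss of accuracy that we have computed exactly. An experimenter who treats a small fraction of the units can avoid that loss by sorting.

Our results have several limits. The lower bounds are asymptotic and use populations that change with $n$. They concern the population effect and leave conservative finite sample inference intact. Our derivation of the constant $\frac12$ uses the pooling of unmatched units at treated fraction about $1/r$. For optimal and greedy matching we have proved only a lower bound.

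---

# Supplementary Material

Below, $C$ and $c$ are positive constants that may change from line to line. In Sections A–F, $n$ is large. We write $\mathrm{po}_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and TV for total variation distance.

Two standard bounds recur. The Efron–Stein inequality says that a function of independent variables has variance at most $\frac12\sum_i\mathbb E\Delta_i^2$, where $\Delta_i$ is its change when variable $i$ is redrawn. Le Cam's inequality gives
$$\mathrm{TV}\big(\operatorname{Bin}(N,p),\operatorname{Poi}(\lambda)\big)\le Np^2+|Np-\lambda|.\tag{3}$$

## A Proof of Equation (1) and Lemma 3.1.1

Let $\mathcal S$ denote the sample with its blocks, and let $V_k=\operatorname{var}(\hat\tau_k\mid\mathcal S)$. Let $S^2(tc)$ and $S_k^2(tc)$ be the sample variances of the unit effects, overall and in block $k$. Then
$$W=\mathbb E\Big[\sum_kn_k^2V_k/n+S^2(tc)\Big].$$
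Independence across blocks and the analysis of variance give
$$\mathbb E\Big[\sum_kn_k(\hat\tau_k-\hat\tau)^2\Bigm|\mathcal S\Big]=\sum_kn_k\Big(1-\frac{n_k}n\Big)V_k+(n-1)S^2(tc)-\sum_k(n_k-1)S_k^2(tc).$$
Subtracting the expectation of this from $(n-1)W$ leaves $\mathbb E\sum_k(n_k-1)(n_kV_k+S_k^2(tc))$. A block of one unit contributes zero. For the others, Neyman's formula $V_k=\sum_zS_k^2(z)/n_{z,k}-S_k^2(tc)/n_k$ gives (1).

*Bias.* In the block of cell $x$, $S_k^2(z)$ has mean $\sigma_x^2(z)$ given the covariates. The substitutions in $\widehat W_0$ therefore create bias only in cells with $N_x\le r_z$ and in a remainder of size at most $r$. The latter costs $O(r^2/n)$. For the former, apply
$$\mathbb E[N_xf(N_x-1)]=np_x\,\mathbb Ef(B_x)\tag{4}$$
with $f(j)=j\,\mathbb I\{j<r_z\}$. Their contribution is $n\Theta/(n-1)=\Theta+O(r/n)$.

*Variance.* Give each unit two independent uniform labels. When $r=2$, the unit with the largest first label leaves an odd cell. In each block, the units with the smallest second labels are treated. Replacing one labeled unit then changes the block or arm of $O(1)$ units.

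In an affected block $n_k/n_{z,k}\le r$. Each arm's mean and variance estimate change by $O(1/n_{z,k})$, and $n_k(n_k-1)/n_{z,k}$ changes by $O(r^2)$. Blocks of bounded size contribute $O(1)$. Writing the first sum in (1) as $\sum_kn_k\hat\tau_k^2-n\hat\tau^2$, we conclude that
$$\text{replacing one unit changes }\widehat W_0\text{ by }O(r^2/n).\tag{5}$$
Efron–Stein completes the proof. We also note that $|\widehat W_0|=O(r)$. ∎

## B Proof of Lemma 3.2.1 (The extremal problem)

An entire function $G$ of exponential type at most 2 that is bounded on $\mathbb R$ satisfies
$$|G(y)|\le\|G\|e^{2|\operatorname{Im}y|},\qquad\|G'\|\le2\|G\|\tag{6}$$
(Boas, 1954, Chapters 6 and 11).

**Lemma B.1.** *For $0<b<1$ there is $\varphi(b)>0$ such that any such $G$ with a zero of order at least $2m$ at the origin satisfies $|G(bm)|\le e^{-m\varphi(b)}\|G\|$.*

*Proof.* For $|\zeta|<1$, put $y=2m\zeta/(1+\zeta^2)$ and $v=m(1-\zeta^2)/(1+\zeta^2)$. Then $v^2=m^2-y^2$ and $\operatorname{Re}v>0$. Moreover,
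$$2(\operatorname{Re}v)^2=|v^2|+\operatorname{Re}(v^2)\ge|y|^2-\operatorname{Re}(y^2)=2(\operatorname{Im}y)^2.$$
By (6), $G(y)e^{-2v}$ is bounded by $\|G\|$ on the disc. By Schwarz's lemma it is bounded by $\|G\||\zeta|^{2m}$.

Take $\zeta=b/(1+s)$ with $s=\sqrt{1-b^2}$. Then $y=bm$ and $v=sm$, and the claim holds with $\varphi(b)=2(\operatorname{artanh}s-s)$. ∎

*Large $r$.* The function $J_\nu(s)^2s^{-2d-1}$ is odd, entire and of type 2, with a zero of order $2r-3$. Hence $\psi$ extends to an even entire function of type 2, with $\psi(y)=1+O(y^{2r-2})$.

The Weber–Schafheitlin integral (Watson, 1944, §13.41) states that for integers $0\le i<\nu$,
$$I_i=\int_0^\infty J_\nu(s)^2s^{-2i-1}ds=\frac{(2i)!\,\Gamma(\nu-i)}{2^{2i+1}(i!)^2\,\Gamma(\nu+i+1)}.$$
Thus $I_{i-1}/I_i=\frac{2i}{2i-1}(\nu^2-i^2)$.

Let $T$ be a positive random variable with survival function $\psi$. Then $\mathbb ET^2=I_{d-1}/I_d\sim r^2$ and $\mathbb ET^4=I_{d-2}/I_d\sim r^4$. So $T/r\to1$ in probability, which gives $\psi(br)\to0$ for $b>1$. Markov's inequality gives $\|G_t^*\|\le\mathbb ET^2$, so $G_t^*\in\mathcal B_r$.

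Conversely, let $G\in\mathcal B_r$ have $\|G\|\le r^2$. By (6), $G(y)/y^2-1$ is bounded by $2r^2+1$ on $\mathbb R$. It has a zero of order at least $2(r-1)$, so Lemma B.1 gives
$$\|G\|\ge b^2(r-1)^2\big(1-(2r^2+1)e^{-(r-1)\varphi(b)}\big)$$
for each $b<1$. Since $\|G_c^*\|=\pi/4$, we obtain $\kappa_r\sim\|G_t^*\|\sim r^2$.

*The case $r=2$.* Expansion at zero shows that $G_c^*\in\mathcal B_2$. Extremal functions of this form are classical (see Hörmander, 1955); we verify optimality directly. The set $\mathcal B_2$ is convex, so it suffices to show that $\|G\|\ge\pi/4$ for each $G\in\mathcal B_2$.

Put $v=\sqrt{4u+\pi^2/4}$, and consider the meromorphic function $G(\sqrt u)\,v/(u^2\sin v)$ of $u$. By (6), it is $O(|u|^{-3/2})$ on the circles $|v|=(N+\frac12)\pi$. Its residues therefore sum to zero.

The residue at $0$ is $\pi/2$. The other poles are at $u_k=\pi^2(k^2-\frac14)/4$ for $k\ge1$. Hence
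$$\frac\pi2=\frac8{\pi^2}\sum_{k\ge1}\frac{(-1)^{k+1}k^2}{(k^2-\frac14)^2}G(\sqrt{u_k})\le2\|G\|,$$
because $\sum_{k\ge1}k^2/(k^2-\frac14)^2=\pi^2/4$. ∎

## C Proof of Theorem 3.3.1 (Bias and variance of $\widehat W$)

Fix $z$, drop it from $H_z$ and $h_z$, and put $\tilde h(j)=(1-\eta)^jh(j)$. Since $H(\lambda)=\lambda+O(\lambda^{r_z})$, we have $h(j)=j$ for $j<r_z$.

*Size of the weights.* On the circle $|\lambda|=j$, let $b=|\operatorname{Im}\sqrt\lambda|$, so that $\operatorname{Re}\lambda=j-2b^2$. By (6),
$$|e^\lambda H(\lambda)|\le C\ell\,e^{j-2b^2+2b\sqrt L}\le C\ell\,e^{j+L/2}.$$
Cauchy's estimate and Stirling's formula give $|h(j)|\le C\ell\sqrt j\,e^{L/2}$. Therefore
$$(j+1)|\tilde h(j)|\le M(1-\eta/2)^j,\qquad M=C\ell^4\sqrt n\,e^{-\sqrt\ell/2}.$$

*Variance.* Replacing one labeled unit alters $O(1)$ summands in (2), so it changes the correction term by $O(M/n)$. By Efron–Stein, that term has standard deviation $O(M/\sqrt n)$, which is negligible. Lemma 3.1.1 covers $\widehat W_0$.

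*Bias.* For $j<r_z$ we have $|\tilde h(j)-j|\le\eta r^2$. Lemma 3.1.1 and (4) then give
$$W-\mathbb E\widehat W=\sum_z\sum_xp_x(\sigma_x^2(z)-\beta)\,\mathbb E\tilde h_z(B_x)+O(\eta r^2).$$
By the definition of $h$,
$$\sum_j\mathrm{po}_j(\lambda)\tilde h(j)=e^{-\eta\lambda}H((1-\eta)\lambda).$$
It remains to compare the binomial and Poisson means of $\tilde h$. If $\lambda_x\le\ell^4$, they differ by $O(M\ell^8/n)$, by (3). If $\lambda_x>\ell^4$, each is at most $Me^{-\eta\lambda_x/2}\le Me^{-\ell^2/2}$ in absolute value. Both errors are negligible. ∎

## D Creation of two indistinguishable priors

Put $L'=\ell+3r+\sqrt\ell\sim\ell$ and $\phi_z(\lambda)=\sum_{j<r_z}j\,\mathrm{po}_j(\lambda)$.

Let $\rho$ be a probability measure on $[0,\infty)$, and let $\mu_t,\mu_c$ be signed measures with $|\mu_z|\le\rho$. Call this triple *admissible* if, for each $z$,
$$\hat\mu_z(s)=\int J_0(2\sqrt{su})\,d\mu_z(u)$$
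agrees on $(0,1]$ with a polynomial $q_z$ of degree less than $r_z$. From an admissible triple we build two priors $\Pi_+$ and $\Pi_-$ on populations.

*Damping.* Let $\Lambda=\lceil\ell^4\rceil$. For a measure $\mu$, define $\mu^\circ$ by weighting $\mu$ with $(1-\eta)e^{-\eta u/L'}$, mapping $u$ to $(1-\eta)u/L'$, and restricting to $[1/n,\Lambda]$. The measure $\rho^\circ$ has mass at most $1-\eta$. Spread the missing mass uniformly on $\{1,\dots,\Lambda\}$ and call this measure $\gamma$. Set $\rho^*=\rho^\circ+\gamma$ and $f_z=d\mu_z^\circ/d\rho^*$. Then
$$1-|f_z|\ge d\gamma/d\rho^*.\tag{7}$$

*Categories.* Let $n'=n+n^{3/4}$ and $D=2n^2$. Independently for $x=1,\dots,D$:

1. Draw a weight $a_x$ with law $(n'/D)\lambda^{-1}\rho^*(d\lambda)$ on $[1/n,\Lambda]$, with the remaining probability at zero.
2. Given $a_x$, draw independent signs $\xi_x(t),\xi_x(c)$. Under $\Pi_\pm$, the mean of $\xi_x(z)$ is $\pm f_z(a_x)$.
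3. If $\xi_x(z)=1$, each unit of category $x$ gets its own fair coin as $Y(z)$. If $\xi_x(z)=-1$, the prior tosses one fair coin, and all units of the category share its value.

Add a category $0$ with $a_0=1$ and both signs equal to $1$. Put $A=\sum_xa_x$ and $p_x=a_x/A$. Note that $\sigma_x^2(z)-\frac18=\xi_x(z)/8$.

The total $A$ has mean $n'+1$ and variance at most $n'\Lambda$. So the event $\mathcal E=\{|A-n'|\le n^{3/4}/2\}$ fails with negligible probability, and $\mathbb E\max_xp_x$ is negligible.

Let $\mathbb P_\pm$ be the law of the observed data when $P$ is drawn from $\Pi_\pm$. Define
$$\theta=\frac18\sum_z\int\phi_z(u/L')\,d\mu_z(u).$$

**Lemma D.1.** *The following hold uniformly over admissible triples.*

*(i) $\theta$ differs negligibly from $-\sum_zq_z'(0)/(8L')$.*

*(ii) $\mathrm{TV}(\mathbb P_+,\mathbb P_-)$ is negligible. This holds for any covariate-based design in which a cell with $N_x\le r_z$ has at most one unit in arm $z$.*

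*(iii) For the design of order $r$, there is a number $w$ such that $W-(w\pm\theta)$ has root mean square $O(r^2/\ell^2)$ under $\Pi_\pm$.*

*Proof of (i).* The Laguerre polynomials $\mathcal L_j$ are orthonormal for $e^{-s}ds$ on $[0,\infty)$. They satisfy $\mathcal L_j'(0)=-j$, $|\mathcal L_j(s)|\le e^{s/2}$, and
$$J_0(2\sqrt{s\lambda})=\sum_j\mathrm{po}_j(\lambda)\mathcal L_j(s)$$
(Szegő, 1975, §§5.1, 7.21). So $\hat\mu_z(s/L')$ has Laguerre coefficients
$$m_{z,j}=\int\mathrm{po}_j(u/L')\,d\mu_z(u),\qquad\sum_j|m_{z,j}|\le1.$$
Let $b_{z,j}$ be the coefficients of $q_z(s/L')$. They vanish for $j\ge r_z$.

We have $|\hat\mu_z|\le1$, so $|q_z|\le1$ on $[0,1]$. Chebyshev's bound on polynomial growth then gives $|q_z(s)|\le(4s)^r$ for $s\ge1$. By Parseval's identity and $4r\le L'$,
$$\sum_j(m_{z,j}-b_{z,j})^2\le4\int_{L'}^\infty(4s/L')^{2r}e^{-s}ds\le8\cdot16^re^{-L'}\le\frac{8e^{-\sqrt\ell}}n.\tag{8}$$
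Now $8\theta=\sum_z\sum_{j<r_z}jm_{z,j}$ and $\sum_jjb_{z,j}=-q_z'(0)/L'$, so (i) follows.

*Proof of (ii).* Put $m^\circ_{z,j}=\int\mathrm{po}_j\,d\mu_z^\circ$. Before the restriction to $[1/n,\Lambda]$, this integral equals $(1-\eta)^{j+1}m_{z,j}$. Accounting for the discarded mass,
$$\sum_{j\ge1}\big|m^\circ_{z,j}-(1-\eta)^{j+1}m_{z,j}\big|\le\frac1n+e^{-\eta\Lambda}\le\frac2n.\tag{9}$$
Also $|m_{z,j}^\circ|\le(1-\eta)^j\int\mathrm{po}_j(u/L')\,d\rho$. Together with (8), these bounds give
$$\sum_{j\ge r_z}(m^\circ_{z,j})^2\le\frac{Ce^{-\sqrt\ell}}n,\qquad\sum_{j>\Lambda}|m^\circ_{z,j}|\le e^{-\ell^2}.\tag{10}$$

Consider a more informative experiment. Draw independent counts $N_x^*\sim\operatorname{Poi}(a_x)$. The *record* of category $x$ consists of $N_x^*$ and each sign $\xi_x(z)$ for which $N_x^*>r_z$.

The observed data can be simulated from the records, by the same procedure under both priors. Except with negligible probability, $\sum_xN_x^*\ge n$. Put these units in random order and keep the first $n$. Given the weights, this is an independent sample from $(p_x)$. Run the design on it.

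If $\xi_x(z)$ is recorded, generate the arm $z$ outcomes of category $x$ by step 3. Otherwise $N_x\le r_z$, so at most one such outcome is observed. It is a fair coin under either sign, independent of everything else. It therefore suffices to compare the laws of the records.

Let $Q_\pm$ be the law of one record, for $x\ge1$. Records containing no sign have the same probability under both laws. A record with count $j+1$ and signs $\xi(z)$ has probability
$$\frac{n'}{D(j+1)}\int\mathrm{po}_j(\lambda)\prod_{z:\,j\ge r_z}\frac{1\pm\xi(z)f_z(\lambda)}2\,d\rho^*(\lambda).$$
Hence, at such a record,
$$|Q_+-Q_-|\le\frac{n'}{D(j+1)}\sum_{z:\,j\ge r_z}|m^\circ_{z,j}|,\qquad Q_++Q_-\ge\frac{n'}{2D(j+1)}\int\mathrm{po}_j\,d\gamma.$$
The second bound uses (7). For $1\le j\le\Lambda$, its integral is at least $(\eta/\Lambda)\,\mathrm{po}_j(j)\ge c\ell^{-8}$.

Bound $(\sqrt{Q_+}-\sqrt{Q_-})^2$ by $(Q_+-Q_-)^2/(Q_++Q_-)$ when $j\le\Lambda$, and by $|Q_+-Q_-|$ otherwise. By (10),
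$$D\sum_{\text{records}}\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le C\ell^8e^{-\sqrt\ell}+Cne^{-\ell^2}.$$
The left side bounds the squared total variation distance between the product laws. This proves (ii).

*Proof of (iii).* Apply Lemma 3.1.1 with $\beta=1/8$. We treat its two terms in turn.

On $\mathcal E$, $p_x=(1+O(n^{-1/4}))a_x/n'$. By (3), $\Theta$ then differs negligibly from
$$\frac1{8n'}\sum_{x\ge1}a_x\sum_z\xi_x(z)\phi_z(a_x).$$
This sum has variance $O(r^2\Lambda/n)$. Its mean is $\pm\frac18\sum_z\sum_{j<r_z}jm^\circ_{z,j}$, which is $\pm\theta+O(\eta r^2)$ by (9). Since $|\Theta|$ and $|\theta|$ are at most $r$, the complement of $\mathcal E$ contributes negligibly. Thus $\Theta\mp\theta$ has root mean square $O(r^2/\ell^2)$.

Next, (5) and a unit-by-unit coupling give
$$|\mathbb E_P\widehat W_0-\mathbb E_{P'}\widehat W_0|\le Cr^2\,\mathrm{TV}(P,P').$$
Redrawing the weight, signs and coins of category $x$ moves $P$ by at most $\max(p_x,p_x')$ in total variation. By Efron–Stein, the prior variance of $\mathbb E_P\widehat W_0$ is at most $Cr^4\,\mathbb E\sum_xp_x^2$, which is negligible.

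The two prior means of $\mathbb E_P\widehat W_0$ differ negligibly, by (ii) and $|\widehat W_0|=O(r)$. Take $w$ to be either mean. ∎

## E Proof of Theorem 4.1.1 (The threshold)

### E.1 Part (a)

By Theorem 3.3.1, the standard deviation and the control arm's bias are $o(1)$. It remains to show that the treated arm's bias is $o(1+W)$. For $\lambda\ge0$,
$$0\le H_t(\lambda)=\lambda\,\psi(\sqrt{L\lambda})\le Cr^2/\ell.$$
This settles the case $r^2/\ell\to0$. Passing to subsequences, we may assume $r\ge c\sqrt\ell$. The hypothesis then gives $r^2/\ell\le(1-2\delta+o(1))\log r$.

We first bound $W$ from below. Conditioning on the covariates, blocks and assignments gives
$$W\ge\frac1n\,\mathbb E\sum_k\sum_{i\in k}\sum_z\frac{n_k}{n_{z,k}}\sigma^2_{X_i}(z),\tag{11}$$
where the ratio is read as 2 in a block of one unit. We have $n_k/n_{t,k}\ge\min(n_k,r)/2$. A unit alone in its cell thus has weight at least $r/2$, unless the remainder has fewer than $r$ units. Therefore
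$$W\ge\frac14\sum_xp_x\sigma_x^2(t)\,e_x-O(r^2/n),\qquad e_x=\mathbb E\min(1+B_x,r)+r\Pr(B_x=0).$$

It now suffices to show that $H_t((1-\eta)\lambda_x)=o(e_x)$, uniformly in $x$.

If $\lambda_x\le(1-\delta)\log r$, the left side is at most $\log r$. On the other hand, $e_x\ge cre^{-\lambda_x}\ge cr^\delta$.

If $\lambda_x>(1-\delta)\log r$, then $\sqrt{L(1-\eta)\lambda_x}\ge br$ for a fixed $b>1$. By Lemma 3.2.1 and $r^2/\ell=o(r)$, the left side is $o(\min(\lambda_x,r))$. The median of $B_x$ is at least $\lfloor\lambda_x\rfloor$, so $e_x\ge\min(\lambda_x,r)/2$. ∎

### E.2 Part (b)

Since $r^2/\log r$ increases in $r$, the hypothesis gives $r^2/L'\ge(1+2\delta-o(1))\log r$. Fix $b<1$ with $b^2(1+2\delta)>1+\delta$. Put $u_0=b^2r^2$ and $\lambda_*=(1-\eta)u_0/L'$. Then
$$(1+\delta)\log r\le\lambda_*=o(r).$$

*An admissible triple concentrated at $u_0$.* For a finitely supported signed measure $\omega$ on $(0,1]$, define
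$$F_\omega(u)=\int J_0(2\sqrt{su})\,d\omega(s)=\sum_{i\ge0}\frac{(-u)^i}{(i!)^2}\int s^i\,d\omega.\tag{12}$$
This function is in $C_0[0,\infty)$, and $F_\omega(y^2)$ has exponential type at most 2.

Let $\mathcal N_m$ be the space of those $F_\omega$ for which $\omega$ annihilates all polynomials of degree less than $m$. If a measure $\mu$ annihilates $\mathcal N_m$, all $m$th divided differences of $\hat\mu$ on $(0,1]$ vanish. Then $\hat\mu$ is a polynomial of degree less than $m$ there.

By Lemma B.1, evaluation at $u_0$ has norm at most $\varepsilon=e^{-r\varphi(b)}$ on $\mathcal N_r$. By the Hahn–Banach and Riesz theorems, it is represented on $\mathcal N_r$ by a signed measure $\mu'$ of norm at most $\varepsilon$. Let $\mu_t$ be the point mass at $u_0$ minus $\mu'$, scaled to norm one. With $\rho=|\mu_t|$ and $\mu_c=0$, the triple is admissible.

Since $\phi_t(\lambda)=\lambda\Pr(\operatorname{Poi}(\lambda)\le r-2)$ and $r\varepsilon\to0$, we have
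$$8\theta\sim\lambda_*\to\infty.$$

*The variance is bounded under $\Pi_-$.* Under $\Pi_\pm$, call a category *regular* if $a_x=\lambda_*$ and $\xi_x(t)=\pm1$. The expected total weight of the regular categories is at least
$$n'\mu_t^\circ\{\lambda_*\}\ge n'(1-\eta)e^{-\eta u_0/L'}\frac{1-\varepsilon}{1+\varepsilon}=n'\big(1-O(1/r)\big).$$
So the population share $p_{\rm irr}$ of the other categories has mean $O(1/r)$ under either prior.

In (1), the first sum and the control terms total $O(n)$. Under $\Pi_-$, the treated term vanishes in the block of a regular cell. In any other block it is at most $rn_k$. On $\mathcal E$, a regular unit is alone in its cell with probability at most $e^{-(n-1)\lambda_*/A}\le1/r$. Hence $W\le C+Crp_{\rm irr}$ on $\mathcal E$, and the $\Pi_-$ mean of $W$ is $O(1)$.

That mean is also at least $1/8$, by the control term in (11).

*Conclusion.* By Lemma D.1(iii), with probability tending to one,
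$$1/9\le W\le C\ \text{ under }\Pi_-,\qquad W\ge\theta\ \text{ under }\Pi_+.\tag{13}$$
For large $n$, no number is within a factor $M$ of both ranges. By Lemma D.1(ii), the two failure probabilities sum to at least $1-o(1)$. ∎

### E.3 Part (c)

Use the same priors, and put $\Delta=\lambda_*^{1/4}/\sqrt n$. With $\Pi_+$ probability tending to one, $\mathcal E$ holds and $p_{\rm irr}\le1/2$. For such a $P$, form $P'$ by raising $\Pr(Y(t)=1)$ from $\frac12$ to $\frac12+\Delta$ in each regular category. Then $\tau(P')-\tau(P)\ge\Delta/2$.

There are at most $A/\lambda_*$ regular categories, and a block treats at most $1+n_k/r$ units. So at most $Cn/\lambda_*$ regular units are treated. The covariates and the design have the same law under $P$ and $P'$. The Kullback–Leibler divergence between the two data laws is thus $O(\Delta^2n/\lambda_*)=o(1)$.

It follows that, under $P$, the interval contains both $\tau(P)$ and $\tau(P')$ with probability at least $1-2\alpha-o(1)$. Its length is therefore at least $\Delta/2$ with that probability under $\mathbb P_+$. By Lemma D.1(ii), the same is true under $\mathbb P_-$.

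By (13), it is true for some population with $1/9\le W\le C$. Take $M_n=\lambda_*^{1/4}/2$. ∎

## F Proof of Theorem 4.2.1 and Corollary 4.3.1 (Exact minimax error)

### F.1 Upper bounds

Take $\beta=1/8$, and choose $G_t,G_c$ with $\sup(|G_t|+|G_c|)\le(1+1/\ell)\kappa_r$. Since $|\sigma_x^2(z)-\frac18|\le\frac18$, Theorem 3.3.1 bounds the absolute bias by some constant $b_n\sim\kappa_r/(8\ell)$. This gives the upper bound in (a).

The estimator $\widehat W+b_n$ is conservative and has bias at most $2b_n$. This gives the upper bound in (b).

### F.2 Lower bounds

Give $C_0([0,\infty);\mathbb R^2)$ the norm $\sup_u(|F_t(u)|+|F_c(u)|)$. Choose finitely supported $\omega_z$ on $(0,1]$ such that $\int q\,d\omega_z=-q'(0)$ for all polynomials $q$ of degree less than $r_z$.

By (12), every member of the coset $(F_{\omega_t},F_{\omega_c})+\mathcal N_r\times\mathcal N_2$ lies in $\mathcal B_r\times\mathcal B_2$ after the substitution $u=y^2$. So every member has norm at least $\kappa_r$.

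By Hahn–Banach, some functional of norm one vanishes on $\mathcal N_r\times\mathcal N_2$ and is at least $\kappa_r$ on this coset. By Riesz, it has the form $\sum_z\int F_z\,d\mu_z$, where $|\mu_z|\le\rho$ for a probability measure $\rho$. This triple is admissible, and
$$-\sum_zq_z'(0)=\sum_z\int\hat\mu_z\,d\omega_z=\sum_z\int F_{\omega_z}\,d\mu_z\ge\kappa_r.$$
Lemma D.1(i) gives $\theta\ge(1-o(1))\kappa_r/(8\ell)$. In particular, $r^2/\ell^2=o(\theta)$.

For (a), every estimator satisfies
$$\mathbb E_+(\widetilde W-w-\theta)^2+\mathbb E_-(\widetilde W-w+\theta)^2\ge2\theta^2\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).$$
By Lemma D.1(ii) and (iii), its root mean squared error is at least $(1-o(1))\theta$ under one of the priors.

For (b), we may assume that the bias is at most $\kappa_r/\ell$. Then $\mathbb E\widetilde W^2=O(\ell^2)$ under every population. Cauchy–Schwarz and Lemma D.1(ii) show that $\mathbb E_+\widetilde W-\mathbb E_-\widetilde W$ is negligible. Since $\mathbb E_+\widetilde W\ge\mathbb E_+W$,
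$$\mathbb E_-(\widetilde W-W)\ge\mathbb E_+W-\mathbb E_-W-o(\theta)=(2-o(1))\theta.\qquad∎$$

### F.3 Exact-first rules

Put $R=Y(t)+Y(c)-1$ and $g_x=\mathbb E[R\mid X=x]$. Let $nw_{xy}$ be the expected number of ordered matched pairs with categories $(x,y)$. For any paired design,
$$n\operatorname{var}(\hat\tau\mid\mathcal S)=\frac1n\sum_{\text{pairs }\{i,j\}}(R_i-R_j)^2.$$
Therefore
$$W=\operatorname{var}(Y(t)-Y(c))+\mathbb ER^2-\sum_{x,y}w_{xy}g_xg_y.$$
All exact-first rules have $nw_{xx}=2\,\mathbb E\lfloor N_x/2\rfloor$. Their values of $W$ differ only through the terms with $x\ne y$.

Take the priors of F.2 with $r=2$. Given the weights and signs, the $w_{xy}$ are fixed. The $g_x$ are independent, have mean zero, and are bounded by one. So the off-diagonal sum has conditional mean square at most $2\sum_{x,y}w_{xy}^2\le2\max_xp_x$, whose expectation is negligible.

The design of order 2 is equivalent to an exact-first rule. Lemma D.1(iii) therefore transfers to every exact-first rule. Lemma D.1(ii) applies directly, and the argument of F.2 finishes the proof. ∎

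## G Proof of Theorem 4.4.1 (Sorted blocks)

By the randomized probability integral transform, the units are sorted by independent uniform scores. Given the scores, their potential outcomes are independent.

*Sums over residue classes.* Let $f$ be a function of the potential outcomes of $r$ consecutive units, with $|f|\le1$. Let $f_i$ be its value on the window starting at $i$, for $1\le i\le n-r+1$. For an $r$th root of unity $\zeta$, put $T_\zeta=\sum_i\zeta^if_i$.

Replacing a unit changes $T_1$ by $O(r)$, so $\operatorname{var}T_1\le Cr^2n$. We claim that $\mathbb E|T_\zeta|^2\le Cr^2n$ for $\zeta\ne1$.

Overlapping windows contribute $O(rn)$. For disjoint windows, let $\bar f$ be the conditional mean of $f$ given its scores. The joint density of order statistics and the multinomial theorem give
$$\sum_{j\ge i+r}\zeta^{j-i-r}\,\mathbb Ef_if_j=\frac{n!}{(n-2r)!}\int_{0<u_1<\dots<u_{2r}<1}\bar f(u_1,\dots,u_r)\,\bar f(u_{r+1},\dots,u_{2r})\,(a+\zeta b)^{n-2r}du,$$
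where $a=u_1+1-u_{2r}$ and $b=u_{r+1}-u_r$.

Put $\vartheta=\max(\frac12,|1+\zeta|-1)\le1-c/r^2$. The triangle inequality gives
$$|a+\zeta b|\le\max(a+\vartheta b,\ \vartheta a+b).$$
Bound $|\bar f|$ by one and apply the order statistic formula in reverse. The absolute value of the sum is then at most
$$\sum_{j\ge i+r}\big(\vartheta^{\,j-i-r}+\vartheta^{\,(i-1)+(n-r+1-j)}\big)\le\frac{2n}{1-\vartheta}\le Cr^2n.$$
This proves the claim. By Fourier inversion, the sum of $f_i$ over any residue class modulo $r$ is within $Cr\sqrt n$ of the constant $\mathbb ET_1/r$, in root mean square.

*Comparison with the variance.* Put $d_{i,j}(z)=(Y_i(z)-Y_{i+j}(z))^2$ and $U=(n-1)\widehat W_{\rm sort}+n\hat\tau^2$. Units $kr$ and $kr+j$ lie in different blocks, so both receive $z$ with probability $(n_z/r)^2$. Thus
$$\mathbb E[U\mid\mathcal S]=r\sum_k\mathbb E[\hat\tau_k^2\mid\mathcal S]+\sum_z\frac1{n_z}\sum_{j=1}^{r-1}(r-j)\sum_{k=1}^{K-1}d_{kr,j}(z).$$

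The derivation of (1) applies to this design too. Since $r(r-1)S_k^2(z)$ is the sum of squared differences within block $k$,
$$(n-1)W+n\mathbb E\hat\tau^2=\mathbb E\Big[r\sum_k\hat\tau_k^2+\sum_z\frac1{n_z}\sum_{j=1}^{r-1}\sum_{i=1}^{r-j}\sum_{k=0}^{K-1}d_{kr+i,j}(z)\Big].$$
In both displays, each sum over $k$ is a residue class sum, up to at most one bounded term. For each $j$ and $z$, the two displays give these sums the same total weight. Hence $\mathbb E[U\mid\mathcal S]$ is within $Cr^3\sqrt n$ of $(n-1)W+n\mathbb E\hat\tau^2$, in root mean square.

Given $\mathcal S$, $U$ is a sum of $K$ one-dependent terms. Each is $O(r^3)$, because a block has only one treated unit. So $\operatorname{var}(U\mid\mathcal S)\le Cr^6n$.

Finally, $|\hat\tau|\le1$ gives $\operatorname{var}(\hat\tau^2)\le4\operatorname{var}(\hat\tau)\le Cr/n$. Combining the three bounds and dividing by $n-1$ proves the theorem. ∎
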